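\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{indentfirst}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\textit{#1:}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{The Price of Strategy-Proofness in Jury Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two litigants each rank a panel of $m$ people, and a possibly random method seats $k$ of them. Takatsuji (2026) gave methods that secure for every top segment of each ranking its proportional number of seats, rounded down, and observed that they can reward misreporting. I determine how much proportionality survives when truthful ranking must be dominant for every expected utility consistent with the ranking. For guarantees that hold with certainty, I find the optimal shortfall exactly. It is about $k(m-k)/(2m)$ seats, and proportionality is attainable if and only if $\min\{k,m-k\}\le2$. For guarantees in expectation and $k\le m/2$, a uniformly random jury has shortfall of order $\sqrt k$, but this is not optimal. The optimal worst-case expected shortfall of a single segment has order $k^{1/2}m^{-1/8}+k^{1/3}$, which is $k^{3/8}$ when $m$ is of order $k$. I also find the optimal order for any number of segments at once. With three or more litigants, no strategy-proof method improves on the random jury's single-segment guarantee by more than a factor of two.
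\end{abstract}

\section{Introduction}

A court that must seat $k$ jurors from a qualified panel of $m$ people knows less about their leanings than the litigants do. It can ignore the litigants and draw the jury by lot. Nobody can manipulate the lottery, but it often seats too few of the people whom one side favors. Alternatively, the court can consult the litigants. \citet{tak} shows that by interleaving strikes and affirmative choices, it can let each of them guarantee \textit{proportionality}: for every $s$, at least $\lfloor ks/m\rfloor$ of her $s$ favorite panel members are seated. These methods can be run from rankings handed to the judge. However, Proposition 13 of that paper shows that a litigant may then gain by handing in a false ranking, so a party who can predict the other side's report has an advantage.

The question I study is how close to proportional a method can be if honest ranking is a dominant strategy. I allow every method, deterministic or random, that takes rankings as input. A litigant may have any expected utility that weakly rises when a juror is replaced by someone she ranks higher. I measure performance by the \textit{shortfall}, the number of seats by which a top segment of her ranking misses its proportional share.

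If the guarantee must hold with certainty, the answer is negative. Suppose that 12 jurors are chosen from 36 people, so that a litigant's 12 favorites are owed 4 seats. I show that under every strategy-proof method there are reports at which, with positive probability, one litigant gets none of her 12 favorites. In general, the best sure bound on the shortfall is exactly
\[
\max\left\{\frac km\left\lceil\frac{m-k}2\right\rceil,\ \frac{m-k}m\left\lceil\frac k2\right\rceil\right\}.
\]

My main result concerns guarantees in expectation. By a symmetry between seating and dismissing, it is enough to consider $k\le m/2$. The lottery has expected shortfall of order $\sqrt k$, and one might expect that a court cannot do much better without inviting manipulation. With two litigants, it can do better by a power of $k$. It splits the panel at random into two blocks, one for each litigant. From each block it draws half of the jury, uniformly among the selections that meet a schedule of quotas tilted in that litigant's favor. This \textit{split-quota method} is strategy-proof, and with the right tilt it is optimal among all strategy-proof methods up to an absolute constant factor. The table gives the optimal order of the worst-case expected shortfall for $2\le k\le m/2$.

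\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
Litigants & One top segment & Maximum over all top segments\\
\hline
$2$ & $k^{1/2}m^{-1/8}+k^{1/3}$ & $(k\ln k)^{1/2}m^{-1/8}+k^{1/3}(\ln k)^{2/3}$\\
\hline
$3$ or more & $\sqrt k$ & $\sqrt k$\\
\hline
\end{tabular}
\end{center}

With two litigants the exponent is thus $3/8$ when $m$ is of order $k$, and it falls to $1/3$ once $m\ge k^{4/3}$. I have not optimized the constants, so the improvement over the lottery is a statement about large selections. The result on sure guarantees is exact at every size.

Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 proves the identity behind the two-litigant lower bounds. Section 5 settles sure guarantees. Section 6 analyzes the split-quota method, and Section 7 proves the matching lower bound. Section 8 shows that this lower bound persists when litigants care only about the probability of a unanimous conviction. Section 9 treats three or more litigants.

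\section{Related Literature}

The notion of proportionality is from \citet{tak}. \citet{cohen} obtain an optimally representative sample as the Nash equilibrium outcome of a cut-and-choose game between parties with commonly known, opposed rankings. My class of utilities is the same as theirs. These results do not determine what can be achieved in dominant strategies.

\citet{gibbard} characterized strategy-proof random rules that choose one alternative, and \citet{barbera} described the anonymous and neutral ones. Lemmas 1.1 and 4.1 and the first step of Theorem 6 adapt their ideas. Their type of analysis describes the probability that each individual is seated, whereas the shortfall depends on the joint distribution of the jury. Deterministic strategy-proof committee rules are studied by \citet{bmn} and \citet{os}. \citet{peters} proves an incompatibility between strategy-proofness and proportional representation of \textit{voters} with approval ballots, which is a different notion of proportionality. Measuring how well strategy-proof lotteries approximate an unattainable objective follows \citet{procaccia}, and random partitions are a familiar tool in strategy-proof selection \citep{alon}.

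The analysis of the split-quota method uses the fact that a random path conditioned to stay above a concave barrier stays close to it. \citet{fs} established the cube-root scale of these fluctuations for Brownian motion, and \citet{ov} proved sharp tail bounds for random walks above a fixed macroscopic shape. I need a bound that is uniform as the slope and the tilt tend to zero. Lemma 3.3 proves one by a resampling and doubling argument in the same spirit as theirs.

\section{Formalization of strategy-proofness and shortfall}

Let $P$ be the panel, $m=|P|$, $1\le k<m$, and $p=k/m$. A jury is a $k$-element subset $J\subseteq P$. A ranking $\pi$ is a strict order on $P$, and $\bar\pi$ is its reverse. A \textit{top set} of $\pi$ consists of its $s$ highest members, for some $0\le s\le m$. Until Section 9 there are two litigants, L1 and L2. A \textit{method} $F$ assigns to each pair of reported rankings $(\pi,\sigma)$ a probability vector $F(\pi,\sigma)$ indexed by juries.

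A utility $u$ on juries is \textit{consistent} with $\pi$ if replacing a juror by a non-juror whom $\pi$ ranks higher never lowers $u$. A method is \textit{strategy-proof} if, for each litigant, each $\pi$, each $u$ consistent with $\pi$, and each report of her opponent, reporting $\pi$ maximizes her expectation of $u$. A litigant who is indifferent among some members may break ties arbitrarily.

For $a\in P$ and $S\subseteq P$, let
\[
z_a=\mathbf 1\{a\in J\}-p,\qquad z(S)=\sum_{a\in S}z_a=|S\cap J|-p|S|.
\]
Note that $z(P)=0$. Write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The \textit{shortfall} of $S$ is $z(S)^-$. I use two measures of performance.

\begin{itemize}
\item $\Delta(F)$ is the largest shortfall that occurs with positive probability, over all reports and all top sets of either report.
\item For an integer $t\ge1$, $\delta_t(F)$ is the largest value of $\E\max_{l\le t}z(S_l)^-$, over all reports, both litigants, and all top sets $S_1,\dots,S_t$ of that litigant's report.
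\end{itemize}

Thus $\delta_1$ concerns one top set at a time, and $\delta_m$ concerns all of them at once. In both cases litigants may report any ranking.

\citet{tak} allows a litigant to secure her guarantee by any strategy. For a strategy-proof method this makes no difference. Any nonincreasing function of $\max_l z(S_l)^-$ is consistent with every ranking that has the $S_l$ as top sets, so such a ranking secures whatever any report can. Also, $|S\cap J|\ge\lfloor p|S|\rfloor$ if and only if $z(S)^-<1$. Hence a strategy-proof method is proportional if and only if $\Delta(F)<1$.

I use two reductions throughout.

\head{Neutrality} A method is \textit{neutral} if relabeling the panel in the reports relabels the output in the same way. Averaging a method over all $m!$ relabelings makes it neutral, preserves strategy-proofness, and does not increase $\Delta$ or $\delta_t$.

\head{Complementation} Given $F$, consider the method that runs $F(\bar\pi,\bar\sigma)$ and seats the $m-k$ people whom $F$ leaves out. It is strategy-proof if $F$ is. Its shortfall at $S$ equals that of $F$ at $P\setminus S$, so it has the same $\Delta$ and $\delta_t$. Results for $k\le m/2$ therefore cover $k>m/2$, with $m-k$ in place of $k$.

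\medskip
The letters $c$ and $C$, when they denote constants, are positive and absolute, and may change from line to line. A \textit{fair sign} is uniform on $\{-1,1\}$. For independent fair signs, Khintchine's inequality \citep{szarek} states that
\begin{equation}\label{khin}
\E\Big|\sum_a\eps_ax_a\Big|\ge\Big(\tfrac12\sum_ax_a^2\Big)^{1/2}.
\end{equation}

\section{Neutral strategy-proof methods treat agreement and opposition alike on average.}

Suppose that each litigant $i$ has two possible scores, $v^i_a(1)$ and $v^i_a(-1)$, for each member $a$, and that no two members share a possible score for the same litigant. For $\eps,\eps'\in\{-1,1\}^P$, let $F\langle\eps,\eps'\rangle$ be the output when L1 ranks by decreasing $v_a^1(\eps_a)$ and L2 ranks by decreasing $v^2_a(\eps'_a)$. Let $\eps^H$ be $\eps$ with the signs on $H\subseteq P$ reversed.

\head{Theorem 1} Let $F$ be neutral and strategy-proof. If the signs of $\eps$ are fixed outside $H$, and are independent and fair on $H$, then
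\[
\E\,F\langle\eps,\eps^H\rangle=\E\,F\langle\eps,\eps\rangle.
\]

\head{Proof} Write $(ab)$ for the relabeling that exchanges $a$ and $b$. It acts on rankings, on juries, and on vectors indexed by juries.

\head{Lemma 1.1} Suppose that a litigant moves $a$ up past the member $b$ immediately above, and let $D$ be the resulting change in the output. Under any strategy-proof method, with any number of litigants:
\begin{itemize}
\item[(L)] $(ab)D=-D$. In particular, only the seating probabilities of $a$ and $b$ can change.
\item[(M)] The seating probability of $a$ does not fall.
\end{itemize}

\head{Proof} Give the members integer values that are equal for $a$ and $b$ and otherwise strictly decrease along her ranking. Let $u_0(J)$ be the total value of $J$. Fix a jury $K$, and let $u_1=u_0+\mathbf 1\{J\in\{K,(ab)K\}\}$. Exchanging $a$ and $b$ changes neither utility, and any other replacement by a higher member raises $u_0$ by at least 1. So both utilities are consistent with both the old and the new ranking, and each has the same expectation under the two reports. Subtracting, $D$ sums to zero over $\{K,(ab)K\}$, which is (L). For (M), use (L) and the utility $|S\cap J|$, where $S$ is the top set of the new ranking that ends at $a$.

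\head{Lemma 1.2} Let $F$ be a neutral two-litigant method that satisfies (L). Suppose $a$ is adjacent to $b$ in $\pi$ and to $b'$ in $\sigma$. With $\pi'=(ab)\pi$ and $\sigma'=(ab')\sigma$,
\[
M:=F(\pi',\sigma')-F(\pi',\sigma)-F(\pi,\sigma')+F(\pi,\sigma)=0.
\]

\head{Proof} By (L), $(ab)M=-M$ and $(ab')M=-M$. If $b=b'$, neutrality gives $(ab)M=M$, so $M=0$. If $b\ne b'$, then $(bb')=(ab)(ab')(ab)$ also sends $M$ to $-M$. For any jury, two of $a,b,b'$ are both on it or both off it. So the jury is fixed by one of the three exchanges, and its entry in $M$ is zero.

\medskip
Now fix all signs except the two signs of one member $a$. Changing either of these moves $a$ through one ranking by a sequence of adjacent exchanges. Summing Lemma 1.2 over all pairs of exchanges, one from each sequence, gives
\[
F_{++}+F_{--}=F_{+-}+F_{-+},
\]
where the subscripts are the two signs of $a$. For $H'\subset H$ and $a\in H\setminus H'$, averaging over $\eps_a$ first therefore gives $\E F\langle\eps,\eps^{H'\cup\{a\}}\rangle=\E F\langle\eps,\eps^{H'}\rangle$. Adding the members of $H$ one at a time proves the theorem.\done

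For a nonempty $B\subseteq P$, define a \textit{random ranking centered on $B$} as follows. Fix distinct numbers $V_a>0$, the smallest $|B|$ of which belong to $B$. Rank by decreasing $\eps_aV_a$, with independent fair signs. Then $B$ occupies consecutive ranks, and each other member is above or below $B$ according to a fair coin. Reversing all signs reverses the ranking, so Theorem 1 with $H=P$ gives the following.

\head{Corollary 1.1} If $F$ is neutral and strategy-proof and $\pi$ is a random ranking centered on $B$, then $\E F(\pi,\bar\pi)=\E F(\pi,\pi)$.

\head{Intuition} When the litigants agree, a method can favor both. When they are opposed, a surplus for one is a shortfall for the other. Corollary 1.1 shows that the juries a method produces under agreement must also be produced under opposition.

\section{No strategy-proof method is proportional when $3\le k\le m-3$.}

\head{Theorem 2} For all $1\le k<m$, the minimum of $\Delta(F)$ over strategy-proof two-litigant methods is
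\[
\Delta^*=\max\left\{p\left\lceil\frac{m-k}2\right\rceil,\ (1-p)\left\lceil\frac k2\right\rceil\right\},
\]
and a deterministic method attains it. Consequently, a strategy-proof proportional method exists if and only if $\min\{k,m-k\}\le2$.

\head{Proof} Let $d=m-k$. For the lower bound, assume that $F$ is neutral and fix a jury $B$. By neutrality, $B$ has positive probability at some pair of reports. The utility $\mathbf 1\{J=B\}$ is consistent with every ranking $\pi$ that has $B$ as a top set. Changing the two reports to $\pi$ one at a time therefore shows that $B$ has positive probability at $(\pi,\pi)$, for every such $\pi$.

A random ranking centered on $B$ has $B$ as a top set with positive probability. By Corollary 1.1, $B$ thus has positive probability at some pair $(\pi,\bar\pi)$ in which $B$ occupies consecutive ranks. There, each of the $d$ other members is ranked above $B$ by exactly one litigant. So one litigant has a top set of at least $\lceil d/2\rceil$ members that is disjoint from $B$, and $\Delta(F)\ge p\lceil d/2\rceil$. Complementation gives $\Delta(F)\ge(1-p)\lceil k/2\rceil$.

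For the upper bound, write $k=k_1+k_2$ and $d=d_1+d_2$, in each case with parts that differ by at most one. Fix a partition of $P$ into blocks $B_i$ of size $k_i+d_i$, and seat litigant $i$'s $k_i$ highest members of $B_i$. This is strategy-proof, because her report affects only her own block, where the truth gives her a best selection.

Let $S$ be a top set of L1 and $s_i=|S\cap B_i|$. Then $|S\cap J|\ge\min\{s_1,k_1\}+(s_2-d_2)^+$. Moreover,
\[
ps_1-\min\{s_1,k_1\}\le\big(pd_1-(1-p)k_1\big)^+,\qquad ps_2-(s_2-d_2)^+\le pd_2.
\]
Adding these and using $pd=(1-p)k$, the shortfall is at most $\max\{pd_2,(1-p)k_2\}\le\Delta^*$. The same argument applies to L2.

Finally, $\Delta^*<1$ means that $k\lceil d/2\rceil<m$ and $d\lceil k/2\rceil<m$. By symmetry, suppose $k\le d$. Both inequalities hold when $k\le2$. When $k\ge3$, $d\lceil k/2\rceil\ge2d\ge m$.\done

\section{There exist strategy-proof methods that beat the lottery for large juries.}

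In this section and the next, $k\le m/2$ and
\begin{gather*}
\Lambda=1+\ln\min\{t,k\},\\
R_1=k^{1/2}m^{-1/8}\Lambda^{1/2},\qquad R_2=k^{1/3}\Lambda^{2/3},\qquad R=\max\{R_1,R_2\}.
\end{gather*}
Note that $R\le Ck^{3/8}\Lambda^{1/2}\le C\sqrt k$.

I first define the split-quota method with tilt $\eta\in(0,1]$, for $k\ge2$. Let
\[
j=\left\lfloor\frac k2\right\rfloor,\qquad n=j+\left\lfloor\frac{m-k}2\right\rfloor,\qquad \rho=\frac jn\le\frac12,\qquad \kappa=\frac{\eta\rho}n,
\]
and define the quota curve
\[
\phi(r)=\rho r+\kappa r(n-r),\qquad 0\le r\le n.
\]
Given a ranking of a block of $n$ people, call a $j$-element subset \textit{admissible} if, for every $r$, it contains at least $\phi(r)$ of the $r$ highest. We have $\phi(0)=0$, $\phi(n)=j$ and $0\le\phi'\le2\rho\le1$. So $\phi(r)\le\min\{r,j\}$, and the $j$ highest people always form an admissible set. After receiving both reports, the judge does the following.

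\begin{enumerate}
\item Choose disjoint blocks $B_1,B_2\subseteq P$ of size $n$, uniformly at random.
\item Independently for $i=1,2$, seat a uniformly random subset $J_i\subseteq B_i$ among those admissible for litigant $i$'s ranking of $B_i$.
\item At most two people lie outside the blocks. If $k$ is odd, seat one of them at random.
\end{enumerate}

Step 2 takes $O(mk)$ arithmetic operations, by counting admissible lattice paths with dynamic programming. When $k=1$, use the lottery instead.

\head{Theorem 3} The split-quota method is strategy-proof for every tilt. For all $1\le k\le m/2$ and $t\ge1$, with $\eta=\min\{1,m^{3/8}(\Lambda/k)^{1/2}\}$, it satisfies $\delta_t\le CR$.

\head{Proof} When $k=1$ no shortfall exceeds 1, so assume $k\ge2$.

\head{Lemma 3.1} Let $\mathcal A(\pi)$ be the family of admissible sets for a ranking $\pi$ of a block. If $u$ is consistent with $\pi$, then for every ranking $\pi'$, the average of $u$ over $\mathcal A(\pi)$ is at least its average over $\mathcal A(\pi')$.

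\head{Proof} If $\pi'\ne\pi$, then $\pi'$ puts some $b$ immediately above some $a$ whom $\pi$ prefers to $b$. Let $\pi''=(ab)\pi'$. The exchange $(ab)$ maps $\mathcal A(\pi')\setminus\mathcal A(\pi'')$ bijectively onto $\mathcal A(\pi'')\setminus\mathcal A(\pi')$. Only one top set differs between the two rankings, and in it $a$ replaces $b$. So a set that loses admissibility contains $b$ but not $a$. The bijection therefore replaces $b$ by $a$, which does not lower $u$. Thus $\pi''$ is at least as good a report as $\pi'$. Finitely many such steps lead to $\pi$.

\medskip
Condition on the blocks and on the jurors seated from outside $B_i$. Their distribution does not depend on $i$'s report, and given them, her utility is a consistent function of $J_i$. So Lemma 3.1 proves strategy-proofness. I next bound the amount by which $J_i$ exceeds its quotas.

\head{Lemma 3.2} Let $K$ be a uniformly random $d$-element subset of $\{1,\dots,w\}$, where $d\ge1$, and let $M=\max_r\big||K\cap\{1,\dots,r\}|-dr/w\big|$. Then $\E e^{M^2/d}\le3$. Hence $\Pr(M>x)\le3e^{-x^2/d}$ and $\E M\le\sqrt{d\ln3}$.

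\head{Proof} Let $M'$ be the same statistic for $d$ independent uniform draws, counted with multiplicity. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives $\Pr(M'>x)\le2e^{-2x^2/d}$, so $\E e^{M'^2/d}\le1+\int_1^\infty2y^{-2}\,dy=3$. Now compare the two samples, as in \citet{hoeffding}. Generate $K$ by completing the set of distinct draws uniformly to size $d$. Given $K$, each draw is uniform on $K$ by symmetry. So the counts for $K$ are the conditional expectations of the counts for the draws. Since $e^{M^2/d}$ is convex in the counts, Jensen's inequality gives the claim.

\head{Lemma 3.3} Draw a uniformly random admissible set, let $X_r$ be its number of members among the $r$ highest, and let $\tau=(j/\eta)^{1/3}$. For all $s$ and all $y\ge0$,
\[
\Pr\big(X_s\ge\phi(s)+y\big)\le C\exp\big(-(y/\tau)^{3/2}/63\big).
\]

\head{Proof} Let $f(y)$ be the maximum of the left side over $s$. Note that $\tau^3=\rho^2/\kappa\ge1$. By enlarging $C$, we may assume $y\ge3\tau\ge3$. Since $X_r=\phi(r)$ at $r=0$ and $r=n$, fix $0<s<n$. Define
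\[
\ell(r)=\phi(r)+\kappa(r-s)^2+y/3.
\]
This is the tangent to $\phi$ at $s$, raised by $y/3$. Its slope lies in $[0,2\rho]\subseteq[0,1]$. Let $h=\lceil\sqrt{2y/\kappa}\,\rceil$, $r_-=\max\{0,s-h\}$ and $r_+=\min\{n,s+h\}$.

The event $X_{r_-}\ge\ell(r_-)$ is impossible if $r_-=0$. Otherwise it implies $X_{r_-}\ge\phi(r_-)+2y$. The same reasoning applies to $r_+$. So, except with probability $2f(2y)$, the path $X$ is strictly below $\ell$ at both $r_-$ and $r_+$.

On that event, $X_s\ge\phi(s)+y$ requires the path to reach $\ell$ between $r_-$ and $r_+$. Let $\alpha$ and $\beta$ be the first and last times in this range with $X_r\ge\ell(r)$. We need only consider $\alpha\le s\le\beta$. Condition on $\alpha$, $\beta$, and the path at all times $r\le\alpha$ and $r\ge\beta$. Those path values determine every event just described. So the path between $\alpha$ and $\beta$ is uniform among the paths with $d=X_\beta-X_\alpha$ up-steps that stay at or above $\phi$.

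By the choice of $\alpha$ and $\beta$,
\begin{align*}
\ell(\alpha)&\le X_\alpha\le X_{\alpha-1}+1<\ell(\alpha)+1,\\
\ell(\beta)&\le X_\beta\le X_{\beta+1}<\ell(\beta)+1.
\end{align*}
So the chord from $(\alpha,X_\alpha)$ to $(\beta,X_\beta)$ lies in $[\ell,\ell+1)$. Since $\beta-\alpha\le2h-2$,
\[
d\le2\rho(\beta-\alpha)+1\le4\sqrt{2y\tau^3}+1\le7\sqrt{y\tau^3}.
\]

Call a path between these endpoints \textit{straight} if it stays within $y/3$ of the chord. A straight path stays at or above $\ell-y/3\ge\phi$, and it has $X_s<\phi(s)+2y/3+1\le\phi(s)+y$. Conditioning on the quotas can therefore only raise the probability of being straight. If $d=0$, the only path is straight. Otherwise, Lemma 3.2 bounds the probability of not being straight by $3e^{-y^2/(9d)}$. Altogether,
\[
f(y)\le2f(2y)+3\exp\big(-(y/\tau)^{3/2}/63\big).
\]
Since $f$ vanishes beyond $j$, iteration gives, with $x=(y/\tau)^{3/2}\ge1$,
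\[
f(y)\le3\sum_{i\ge0}2^ie^{-2^{3i/2}x/63}\le3e^{-x/63}\sum_{i\ge0}2^ie^{-(2^{3i/2}-1)/63}.
\]
The last series converges, which proves the lemma.

\medskip
Now fix both reports and $t$ top sets of L1; the argument for L2 is the same. Replace each top set $S$ by the smallest top set $S'$ with $\lfloor p|S'|\rfloor=\lfloor p|S|\rfloor$. Then $z(S)^-\le z(S')^-+1$, and there are at most $k$ nonempty sets $S'$. At the cost of one seat, we may thus assume that there are at most $\min\{t,k\}$ sets.

For such a set $S$, let $s_i=|S\cap B_i|$ and $Y_S=|J_2\setminus S|-\phi(n-s_2)$. Admissibility of $J_1$ and the definition of $Y_S$ give
\begin{align*}
|S\cap J_1|&\ge\rho s_1+\kappa s_1(n-s_1),\\
|S\cap J_2|&=\rho s_2-\kappa s_2(n-s_2)-Y_S.
\end{align*}
Since $\rho m\ge2j\ge k-1$ and $s_1+s_2\ge|S|-2$, we have $\rho(s_1+s_2)\ge p|S|-2$. Also $|s_1(n-s_1)-s_2(n-s_2)|\le n|s_1-s_2|$. Therefore
\begin{equation}\label{split}
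z(S)^-\le2+\eta\rho\,|s_1-s_2|+Y_S^+.
\end{equation}

Each block is a uniformly random $n$-element subset of $P$. So Lemma 3.2 gives $\E\max_S|s_1-s_2|\le3\sqrt n$. Since $n\ge m/4$, the middle term of \eqref{split} contributes at most $3\eta k/\sqrt m$.

For the last term, condition on the blocks. The indicator of $Y_S\ge y$ is a function of $J_2$ that is consistent with any ranking of $B_2$ having $B_2\setminus S$ as a top set. By Lemma 3.1, its expectation is largest when L2 reports such a ranking, and then Lemma 3.3 applies. Whatever L2 reports, a union bound thus gives
\[
\Pr\big(\max_SY_S\ge y\big)\le C\min\{t,k\}\exp\big(-(y/\tau)^{3/2}/63\big).
\]
Integrating the smaller of this bound and 1 yields $\E\max_SY_S^+\le C\tau\Lambda^{2/3}$. Hence
\[
\delta_t\le3+\frac{3\eta k}{\sqrt m}+C\left(\frac{k\Lambda^2}\eta\right)^{1/3}.
\]
With the stated tilt, $\eta k/\sqrt m\le R_1$ and $(k\Lambda^2/\eta)^{1/3}=R\ge1$.\done

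\head{Intuition} Each litigant gains from the tilt in her own block and can lose from it in the other. The two effects cancel, except for an error of order $\eta k/\sqrt m$ because the blocks are not identical. In return, the tilt makes the quotas hard to meet, so a random admissible set exceeds them by only about $(k/\eta)^{1/3}$. For $m=2k$, the two errors balance when $\eta$ is of order $k^{-1/8}$, and both are then of order $k^{3/8}$.

\section{The split-quota method is optimal up to a constant factor.}

\head{Theorem 4} For all $1\le k\le m/2$ and $t\ge1$, every strategy-proof two-litigant method $F$ has $\delta_t(F)\ge cR$. The same is true of every two-litigant method that satisfies (L) and (M).

\head{Proof} Averaging over relabelings preserves (L) and (M), so assume that $F$ is neutral. The proofs of Theorem 1 and Corollary 1.1 used only neutrality and (L), so both apply. Write $\delta=\delta_t(F)$.

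If $S$ is a top set of $\pi$, then $P\setminus S$ is a top set of $\bar\pi$, and $z(P\setminus S)=-z(S)$. So
\begin{equation}\label{opp}
\E|z(S)|\le2\delta\quad\text{at the reports }(\pi,\bar\pi).
\end{equation}
Since $p\le1/2$, some top set has $p|S|\in[1/4,3/4]$, and then $|z(S)|\ge1/4$ always. Thus $\delta\ge1/8$. Because $R\le C\sqrt k$, we may now assume that $k$ exceeds any given absolute constant and that $\delta\le\sqrt k$.

\head{Lemma 4.1} There are nonincreasing functions $g_1,g_2$ such that a member ranked $r_1$th by L1 and $r_2$th by L2 is seated with probability $g_1(r_1)+g_2(r_2)$.

\head{Proof} By (L), the seating probability of $a$ depends only on the sets $U$ and $U'$ that L1 and L2 rank above $a$. Call it $x_a(U,U')$. By Lemma 1.2, the effect of adding a member to $U$ is unchanged when a member is added to $U'$. Hence
\[
x_a(U,U')=x_a(U,\emptyset)+x_a(\emptyset,U')-x_a(\emptyset,\emptyset).
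\]
By neutrality, these terms depend only on $|U|$ and $|U'|$. They are nonincreasing by (M).

\medskip
Let $g=g_1+g_2$, which is the seating probability by rank when the litigants agree. Let $\nu=\lfloor m/4\rfloor\ge m/8$, and define
\[
\gamma=g(\nu)-g(m-\nu+1)\ge0.
\]
This number measures how strongly the method responds to the reports. The next lemma bounds it from above, and the one after shows that it cannot be too small.

\head{Lemma 4.2} $\gamma\le8p$ and $\gamma\le32\delta/\sqrt m$.

\head{Proof} The values of $g$ are nonnegative, nonincreasing, and sum to $k$. So $\gamma\le g(\nu)\le k/\nu\le8p$.

Next take $B\subseteq P$ of size $m-\nu$, and let $\pi$ be a random ranking centered on $B$. The number $X$ of members above $B$ is binomial with parameters $\nu$ and $1/2$. The set $B$ is a difference of two top sets, so \eqref{opp} gives $\E|z(B)|\le4\delta$ at $(\pi,\bar\pi)$. By Corollary 1.1, the same bound holds at $(\pi,\pi)$, averaging over $\pi$. There, the expectation of $z(B)$ given $\pi$ is $\psi(X)$, where
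\[
\psi(x)=\sum_{r=x+1}^{x+m-\nu}\big(g(r)-p\big).
\]
So $\E|\psi(X)|\le4\delta$. For $0\le x<\nu$,
\[
\psi(x)-\psi(x+1)=g(x+1)-g(x+m-\nu+1)\ge\gamma.
\]
Since $\nu-X$ has the same distribution as $X$, \eqref{khin} gives
\[
\frac{\gamma\sqrt m}4\le\gamma\sqrt{\nu/2}\le\gamma\,\E|2X-\nu|\le\E|\psi(X)-\psi(\nu-X)|\le8\delta.
\]

\head{Lemma 4.3} There is an absolute constant $C_0$ such that the following holds for large $k$. If $w$ is an integer and $\mu=pw$ satisfies $k^{3/5}\le\mu\le k^{3/4}$, then
\[
\sqrt{\Lambda\mu}\le C_0\left(\delta+\frac{\gamma w^2}m\right).
\]

\head{Proof} Let $h=\lceil\Lambda/15\rceil$ and $q=11^{h-1}$. Then $q\le\min\{t,k\}^{1/5}$. This is clear if $h=1$. Otherwise $\Lambda>15$, and $\ln q\le0.16\Lambda\le(\Lambda-1)/5$.

\medskip
\textit{Step 1: choosing windows.} The ranks $\nu+1,\dots,m-\nu$ contain at least $m/(4w)$ disjoint intervals of $w$ consecutive ranks. For such an interval $I$, let $\omega(I)$ be the total decrease of $g_1$ over $I$ plus the total decrease of $g_2$ over the reflected interval $m+1-I$. These numbers sum to at most $\gamma$. So at least $m/(8w)\ge k^{1/4}/8\ge q$ of the intervals have $\omega(I)\le8\gamma w/m$. Choose $q$ of them. Fix a ranking of $P$, and call the sets of members that occupy the chosen intervals \textit{windows}.

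Let $y_a$ be the rank of $a$ if $a$ is in no window, and the first rank of $a$'s window otherwise. Fix distinct $V_a\in(0,1/2)$, and use the scores
\[
v^1_a(\pm1)=-y_a\pm V_a,\qquad v^2_a(\pm1)=y_a\pm V_a.
\]
Whatever the signs, a window $W$ with interval $I$ occupies the ranks $I$ for L1 and $m+1-I$ for L2. Each member outside $W$ is ranked above $W$ by exactly one litigant. Within $W$, each litigant ranks first the members to whom she gives a plus sign.

Let $S_W$ consist of the members whom L1 ranks above $W$, together with her plus-signed members of $W$. Define $S'_W$ likewise for L2. These are top sets. If L1 uses the signs $\eps$ and L2 uses $\eps'$, then $z(P)=0$ gives
\begin{equation}\label{sum}
z(S_W)+z(S'_W)=\frac12\sum_{a\in W}(\eps_a+\eps'_a)z_a.
\end{equation}

\textit{Step 2: comparing two experiments.} Let all coordinates of $\eps$ and $\eps'$ be independent fair signs. In the first experiment, draw $J$ from $F\langle\eps,\eps'\rangle$. In the second, draw $J$ from $F\langle\eps,\eps\rangle$, independently of $\eps'$. In both, define
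\[
A_W=\sum_{a\in W}\eps_az_a,\qquad A'_W=\sum_{a\in W}\eps'_az_a,\qquad Z_W=\frac{A_W+A'_W}2.
\]
Condition on the vector $\eps+\eps'$, and let $H$ be the set where it is zero. Then $\eps$ is fixed outside $H$, its signs on $H$ are independent and fair, and $\eps'=\eps^H$. By Theorem 1, the pair $(\eps+\eps',J)$ has the same distribution in both experiments. Hence so does the vector of all the $Z_W$. In the first experiment, \eqref{sum} and $q\le t$ give
\begin{equation}\label{max}
\E\max_WZ_W^-\le2\delta.
\end{equation}
So \eqref{max} also holds in the second experiment, where the rest of the proof takes place.

\medskip
\textit{Step 3: many windows are good.} Here both litigants use $\eps$, so by \eqref{sum}, $A_W$ is the sum of $z$ over a top set of each litigant. Thus $\E A_W^-\le2\delta$. By Lemma 4.1, the seating probability of $a\in W$ given $\eps$ lies in a fixed interval of length $\omega(I)$. Since $\E\eps_a=0$, it follows that $\E A_W\le w\,\omega(I)$. Therefore
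\[
\E A_W^+\le\beta:=2\delta+8\gamma w^2/m.
\]
Likewise, $z(W)$ is the sum of $z$ over the two litigants' top sets that end with $W$. So $\E z(W)^-\le2\delta$, and
\[
\Pr\big(|W\cap J|<\mu/2\big)\le4\delta/\mu\le4k^{-1/10}\le1/8.
\]
Call $W$ \textit{good} if $|W\cap J|\ge\mu/2$ and $A_W\le8\beta$. Each window fails to be good with probability at most $1/4$. By Markov's inequality, at least $q/2$ windows are good with probability at least $1/2$.

\medskip
\textit{Step 4: using the independent signs.} Condition on a value of $(\eps,J)$ with at least $q/2$ good windows. The signs $\eps'$ are still independent and fair, and
\[
A'_W=(1-p)\sum_{a\in W\cap J}\eps'_a-p\sum_{a\in W\setminus J}\eps'_a.
\]
A sum of $d$ independent fair signs has variance $d$ and fourth moment at most $3d^2$. By the Paley--Zygmund inequality and symmetry, it is at most $-\sqrt d/2$ with probability at least $3/32>1/11$.

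For a good $W$, split $W\cap J$ into $h$ groups of size at least $\mu/(4h)$, which is possible for large $k$. With probability at least $11^{-h}$, every group has sum at most $-\frac14\sqrt{\mu/h}$. Independently, the sum over $W\setminus J$ is nonnegative with probability at least $1/2$. Since $1-p\ge1/2$,
\[
\Pr\big(A'_W\le-\sqrt{h\mu}/8\big)\ge\frac1{22q}.
\]
The windows are disjoint, so these events are independent. One of them occurs for a good window with probability at least $1-e^{-1/44}\ge1/45$.

Removing the conditioning, with probability at least $1/90$ some window has $2Z_W\le8\beta-\sqrt{h\mu}/8$. By \eqref{max}, $\sqrt{h\mu}/8-8\beta\le360\delta$. Since $h\ge\Lambda/15$, the lemma follows.

\medskip
To finish, fix $\theta\in(0,1/2]$ with $64C_0\theta^3\le1$, and take $w=\lceil\theta^2R^2/(p\Lambda)\rceil$. For large $k$,
\[
R^2/\Lambda=\max\{km^{-1/4},k^{2/3}\Lambda^{1/3}\}\in[k^{2/3},k^{3/4}].
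\]
So $\theta^2R^2/\Lambda\le\mu\le2\theta^2R^2/\Lambda$, and Lemma 4.3 applies. It gives
\[
\theta R\le C_0\left(\delta+\frac{4\theta^4\gamma mR^4}{k^2\Lambda^2}\right).
\]
Lemma 4.2 bounds the last fraction in each of two cases.
\begin{itemize}
\item If $R=R_1$, the fraction equals $4\theta^4\gamma\sqrt m\le128\theta^4\delta\le8\delta$.
\item If $R=R_2$, the fraction equals $4\theta^4R\gamma/p\le32\theta^4R$.
\end{itemize}
In either case $\theta R\le9C_0\delta+\theta R/2$, so $\delta\ge\theta R/(18C_0)$.\done

\head{Intuition} The two errors of the split-quota method arise in every strategy-proof method, with $\gamma/p$ in the role of the tilt. By Lemma 4.2, a method that responds strongly to reports is noisy when the litigants are opposed. By Lemma 4.3, a method that responds weakly has lottery-sized errors inside long windows of the ranking.

\section{Litigants who care only about conviction}

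In a standard model of jury selection \citep{bd,moro}, juror $a$ votes to convict independently with probability $x_a$, and conviction must be unanimous. Suppose each litigant has her own assessment $x\in(0,1)^P$, with distinct entries. The prosecution maximizes the expectation of $\prod_{a\in J}x_a$ and truthfully ranks by decreasing $x_a$. The defense minimizes it and truthfully ranks by increasing $x_a$. These utilities alone force the lower bound.

\head{Proposition 5} Let $k\le m/2$. If truthful ranking is dominant under $F$ for both of these litigants at every assessment, then $\delta_t(F)\ge cR$.

\head{Proof} By Theorem 4, it suffices to verify (L) and (M). Let $D$ be the change in output when a litigant moves $a$ up past $b$, and let $Q(x)=\sum_JD_J\prod_{e\in J}x_e$. Take $x_a=x_b$, with the other entries ordered as in her ranking. By continuity both reports are optimal, so $Q(x)=0$. These points form an open subset of the hyperplane $x_a=x_b$, so the polynomial $Q$ vanishes on the whole hyperplane. Comparing coefficients gives (L). It follows that
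\[
Q(x)=(x_a-x_b)\sum_TD_{T\cup\{a\}}\prod_{e\in T}x_e,
\]
where $T$ ranges over the $(k-1)$-element subsets of $P\setminus\{a,b\}$. For either litigant, dominance makes the sum nonnegative whenever the new ranking is truthful. Letting all entries of $x$ tend to 1 while keeping their order gives (M).\done

Additive utilities alone would not suffice. The top sets of two rankings form two chains. By the bihierarchy theorem of \citet{budish}, there is a random jury that seats each member with probability $p$ and gives every set $S$ in either chain $\lfloor p|S|\rfloor$ or $\lceil p|S|\rceil$ seats. This method is proportional, and a litigant with additive utility is indifferent among all her reports.

\section{More than two litigants}

The definitions of Section 3 extend directly to $N$ litigants. Let $F_0$ be the lottery, which seats a uniformly random jury.

\head{Theorem 6} For all $N\ge3$ and $1\le k<m$, every strategy-proof method $F$ satisfies
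\[
\delta_1(F)\ge\tfrac12\delta_1(F_0)\ge\tfrac1{12}\sqrt{k(1-p)}.
\]
Also, $\delta_t(F_0)\le\frac32\sqrt{k(1-p)}$ for every $t$. So the lottery is optimal up to a constant factor for every $t$.

\head{Proof} Let $\delta=\delta_1(F)$. Having litigants $3,\dots,N$ submit a common report gives a three-litigant method. It is strategy-proof, because the copies of a false report can be changed to the truth one at a time. So assume $N=3$. By averaging, assume also that $F$ is symmetric in L1 and L2. Neither step increases $\delta_1$.

I first show that L3's influence is the same at all opposed reports of the other two. Suppose L3 exchanges an adjacent pair $a,b$. By (L), the vector of seating probabilities changes by a multiple of $\mathbf e_a-\mathbf e_b$, where $\mathbf e_a$ is the unit vector of $a$. If L1 or L2 exchanges a different adjacent pair $a',b'$, this change is altered by a vector that is a multiple of both $\mathbf e_a-\mathbf e_b$ and $\mathbf e_{a'}-\mathbf e_{b'}$, and hence is zero. So the change depends on their reports only through how each orders $a$ and $b$. By symmetry, it is the same for all reports of the form $(\pi,\bar\pi)$. Summing over exchanges, this holds for any change in L3's report.

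Fix $S\subseteq P$ and a ranking $\sigma$ with $S$ as a top set. Let $y(\pi,\sigma')$ be $\E z(S)$ at the reports $(\pi,\bar\pi,\sigma')$. The guarantees of L1 and L2 give $|y(\sigma,\sigma')|\le\delta$ for all $\sigma'$. So for every $\pi$,
\[
y(\pi,\sigma)-y(\pi,\bar\sigma)=y(\sigma,\sigma)-y(\sigma,\bar\sigma)\le2\delta.
\]

Now fix $\pi$, not depending on $S$, and let $\E_*$ denote expectation at $(\pi,\bar\pi,\pi)$. The utility $z(S)^+=z(S)+z(S)^-$ is consistent with $\sigma$. The utility $z(S)^-=z(P\setminus S)^+$ is consistent with $\bar\sigma$. Strategy-proofness and the guarantee of L3 therefore give
\[
\E_*z(S)^+\le y(\pi,\sigma)+\delta,\qquad\E_*z(S)^-\le-y(\pi,\bar\sigma)+\delta.
\]
Adding, $\E_*|z(S)|\le4\delta$ for every $S$.

Average this over all $S$ of a given size. For each fixed jury, $|S\cap J|$ then has the same hypergeometric distribution as it has under the lottery for a fixed $S$. Under that distribution $z(S)$ has mean zero, so $\E|z(S)|=2\E z(S)^-$. Hence $\delta_1(F_0)\le2\delta$.

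It remains to estimate the lottery. Let $S=\{a:\eps_a=1\}$, for independent fair signs that are independent of $J$. Then $z(S)=\frac12\sum_a\eps_az_a$ and $\sum_az_a^2=k(1-p)$. By \eqref{khin}, $\delta_1(F_0)\ge\frac14\sqrt{k(1-p)/2}\ge\frac16\sqrt{k(1-p)}$. Finally, Lemma 3.2 and complementation give $\delta_t(F_0)\le\sqrt{\min\{k,m-k\}\ln3}\le\frac32\sqrt{k(1-p)}$.\done

\section{Conclusion}

A court that collects rankings from two litigants and wants honesty to be dominant cannot promise a proportional jury, unless it seats or dismisses at most two people. It can still make use of the rankings. For large selections, the split-quota method reduces the lottery's expected shortfall by a power of $\min\{k,m-k\}$, and no strategy-proof method does better by more than a constant factor. With a third litigant, the lottery is already optimal up to a constant. I leave open the best constants at the sizes of actual juries, and what can be achieved by methods that ask litigants for more than a ranking.

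\end{document}
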